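# Sigma-Delta (ΣΔ) quantization of every order with unit-norm tight frames and canonical reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every order $r$, every dimension $d\ge2$ and every length $N\ge C_rd$, even or odd, we construct a unit-norm tight frame for $\mathbb R^d$ on which the standard $r$-bit ΣΔ scheme of order $r$ has error $O_r(\sqrt d\,(d/N)^r)$ on the open unit ball. The scheme starts from a fixed nonzero state, and reconstruction uses the canonical dual. For this scheme and initial state, no unit-norm frame and no decoder does better, up to a constant depending on $r$, whenever the bound is below one. One-bit schemes attain the same upper bound. A time-invariant rule does so on a small ball, and a scheme with a fixed start-up offset and a tail of bounded length does so on any ball of radius less than one.

The proofs extend an integrality argument of Benedetto, Powell and Yılmaz, and we also find limits of that argument. For second order one-bit rules that read only the state, the invariant sets it needs exist below input amplitude $1/3$ and not above. Determining $r$ integrators by integrality requires $r-\log_2r-O(1)$ bits at fixed amplitude, and with one bit the critical amplitude is $2^{-\Theta(r^2)}$ as $r\to\infty$.

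*Key words:* Quantization, Higher order Sigma-Delta schemes, Unit-norm tight frames, Vanishing moments, Invariant sets.

## 1 Introduction

Unit vectors $e_1,\dots,e_N\in\mathbb R^d$ form a *unit-norm tight frame* if every $x\in\mathbb R^d$ satisfies
$$x=\frac dN\sum_{n=1}^Nx_ne_n,\qquad x_n=\langle x,e_n\rangle .$$
To digitize this expansion, one chooses numbers $q_n$ from a finite alphabet and forms the *canonical reconstruction*
$$\widetilde x=\frac dN\sum_{n=1}^Nq_ne_n. \tag{1}$$
A stable ΣΔ scheme of order $r$ chooses the $q_n$ recursively so that $x_n-q_n$ is the $r$th difference of a bounded sequence. For bandlimited functions sampled at rate $\lambda$, summation by parts then gives error $O(\lambda^{-r})$ [1]. For finite frames, first studied in [2], summation by parts leaves boundary terms. The largest is $d/N$ times the final value of the first integrator times $e_N$. When $\|e_N\|=1$, this term threatens to limit every scheme to order $1/N$.

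Benedetto, Powell and Yılmaz [3] removed it for the second order one-bit scheme. If $\sum e_n=0$ and $N$ is even, the final value of the first integrator is an even integer. An invariant set inside $(-2,2)\times\mathbb R$ forces that integer to vanish. For harmonic frames in even dimensions and sufficiently small signals, they obtained error $O(d^3/N^2)$ when $N$ is even, and error of exact order $1/N$ when $N$ is odd.

Lammers, Powell and Yılmaz [4] showed that higher order schemes fail to give $N^{-r}$ in (1) for several natural families of frames. The known remedies change the setting; see the survey [5].

- Smoothly terminated frames [6] and Sobolev self-dual frames [7] give up unit norms.
- Alternative duals [4] and Sobolev duals [8] give up (1).
- The methods of [9,10] approximate a shifted signal.
- The report [11] assumes compatible endpoint states or supplies them to the decoder.

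To our knowledge, $N^{-2}$ has remained the best rate known, uniformly on a ball, for ΣΔ quantization with unit-norm tight frames and reconstruction (1). We show that every order is possible in this setting, for both parities of $N$.

## 2 Overview and main results

We take step size $2$, so outputs are odd integers and the one-bit alphabet is $\{-1,1\}$. Other step sizes follow by scaling. We write $A\lesssim_rB$ if $A\le CB$ with $C$ depending only on $r$. Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and $\Delta a_n=a_n-a_{n-1}$.

Section 3 constructs slowly varying unit-norm tight frames with $r$ vanishing moments. They are periodic when $N$ is even and antiperiodic when $N$ is odd. The main difficulty is to meet all the constraints exactly, with constants independent of $d$.

Section 4 describes the schemes and proves that one-bit outputs can steer the state to any bounded target that integrality allows.

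Section 5 concerns invariant sets. Theorem 5.1 shows that $1/3$ is the critical amplitude for the strip condition of [3]. Theorems 5.3 and 5.4 treat the analogous condition of order $r$. They show that its critical one-bit amplitude $\alpha_r$ satisfies
$$(Cr^54^r)^{-r}\le\alpha_r\le(10r\,2^{-r})^r. \tag{2}$$

Section 6 contains the main result. Let $q(x)$ be the output of the standard scheme of order $r$, started in the idle state of Section 4. For $d\ge2$ and $N\ge C_rd$, Corollary 6.2 and Theorem 6.4 give
$$\inf_{\text{frame, decoder }D}\ \sup_{\|x\|<1}\|x-D(q(x))\|\ \asymp_r\ \min\{1,\sqrt d\,(d/N)^r\}.$$
The infimum is over unit-norm frames of length $N$, and the bound $\sqrt d\,(d/N)^r$ is achieved by a tight frame with decoder (1). Theorem 6.3 shows that the one-bit linear rule of [3], with $\gamma=1/2$ and $\|x\|\le1/5$, has error $O(d^{5/2}/N^2)$ on our frames. For odd $N$ its first integrator starts at $1/2$.

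Section 7 obtains order $r$ with one bit on any ball of radius less than one, by modifying the two ends of a run of a stable scheme.

The frames are built for the purpose, so there is no conflict with the lower bounds in [3,4]. We do not track the dependence of the error constants on $r$, and we do not close the factor of two between the exponents in (2).

## 3 Unit-norm tight frames with vanishing moments

The *first $r$ moments* of a scalar or vector sequence $y_1,\dots,y_N$ are the sums $\sum_nn^jy_n$, $0\le j<r$. Frames whose moments vanish have been studied in connection with duals and dilations in [12]. Here we also need equal norms, tightness and smoothness. Let $\operatorname{Av}$ denote the average over $1\le n\le N$.

**Theorem 3.1** *For each $r\ge1$ there is $C_r$ such that, for all $d\ge2$ and $N\ge C_rd$, there is a sequence $(e_n)_{n\in\mathbb Z}$ in $\mathbb R^d$ with these properties:*

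1. *$e_{n+N}=(-1)^Ne_n$ for all $n$.*
2. *$e_1,\dots,e_N$ is a unit-norm tight frame whose first $r$ moments vanish.*
3. *$\|\Delta e_n\|\lesssim_rd/N$, and every unit vector $\xi$ satisfies*
$$\operatorname{Av}\langle\xi,\Delta^re_n\rangle^2\lesssim_r d^{-1}(d/N)^{2r}. \tag{3}$$

We sample a curve and then correct the samples. The correction applies a linear map, adds a slowly varying term, and renormalizes. A spectral gap keeps it under control, as in work on frame scaling [13].

### 3.1 A curve with a spectral gap

Write $\mathcal Mf$ for the mean of a $2\pi$-periodic function $f$.

**Lemma 3.2** *There is an absolute constant $\eta>0$ with the following property. For each $d\ge2$ there is a trigonometric polynomial $h:\mathbb R\to\mathbb R^d$ of degree at most $10d$, with only odd frequencies, such that $\|h(t)\|=1$, $d\,\mathcal M(hh^T)=I$, and*
$$d\,\mathcal M\langle Mh,h\rangle^2\le(1-\eta)\|M\|^2 \tag{4}$$
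*for every symmetric $M$ of trace zero.*

PROOF. Any continuous periodic curve with $\|h\|=1$ and $d\,\mathcal M(hh^T)=I$ satisfies (4) with some positive $\eta$ depending on $h$. Indeed,
$$d\,\mathcal M\langle Mh,h\rangle^2\le d\,\mathcal M\|Mh\|^2=\|M\|^2 .$$
Equality makes each $h(t)$ an eigenvector of $M$. The eigenvalue is continuous in $t$, hence constant, so $M$ is scalar and therefore zero. Compactness gives the claim. It thus suffices to construct curves for all $d$ and to prove a uniform gap for large $d$.

Let $d=2m$. Choose $\lambda_k\in\{4k-3,4k-1\}$ independently and uniformly for $1\le k\le m$, and put
$$h(t)=m^{-1/2}(\cos\lambda_kt,\ \sin\lambda_kt)_{k=1}^m,\qquad\Lambda=\{\pm\lambda_k\}.$$
In a suitable unitary basis the coordinates of $h$ are $d^{-1/2}e^{i\lambda t}$, $\lambda\in\Lambda$. Hence $\langle Mh,h\rangle=d^{-1}\sum M_{\lambda\mu}e^{i(\mu-\lambda)t}$, and the constant term is zero. By Parseval and Cauchy–Schwarz,
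$$d\,\mathcal M\langle Mh,h\rangle^2\le d^{-1}\max_{s\ne0}|\Lambda\cap(\Lambda+s)|\ \|M\|^2 .$$

There are $2d$ possible elements of $\Lambda$, and two with different absolute values both occur with probability at most $1/4$. So $|\Lambda\cap(\Lambda+s)|$ has expectation at most $d/2+1$. Changing one $\lambda_k$ changes it by at most $4$. By the bounded differences inequality, it exceeds $3d/4$ with probability at most $e^{-cd}$ for large $d$. Only $O(d)$ shifts matter, so some choice gives (4) with $1-\eta=3/4$.

Now let $d=2m+3$, $m\ge0$. Let $g$ be the curve just built in $\mathbb R^{2m}$, omitted if $m=0$. Put $a=4m+1$ and
$$z(t)=\Big(\tfrac{\sqrt3+1}2e^{5iat}+\tfrac{\sqrt3-1}2e^{3iat},\ \sqrt2\sin at\Big)\in\mathbb C\times\mathbb R .$$
Then $\|z\|^2=3$. The three real coordinates of $z$ are orthonormal, and they are orthogonal to those of $g$. Thus $h=d^{-1/2}(\sqrt{2m}\,g,z)$ has all the required properties, apart possibly from the uniform gap.

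Split $h=h'+h''$ into its first $2m$ and last three coordinates. Then
$$\langle Mh,h\rangle=\langle Mh',h'\rangle+\langle M(h+h'),h''\rangle .$$
Since $\|h''\|^2=3/d$, the last term has $L^2$ norm at most $2\sqrt3\|M\|/d$. The upper $2m\times2m$ block of $M$ has trace at most $\sqrt3\|M\|$ in modulus, so its scalar part contributes at most $\sqrt3\|M\|/d$. For large $d$ its traceless part contributes at most $\sqrt{3/(4d)}\,\|M\|$, by the even case. Therefore
$$\big(d\,\mathcal M\langle Mh,h\rangle^2\big)^{1/2}\le\big(\sqrt3/2+3\sqrt{3/d}\big)\|M\|,$$
which gives a uniform gap for large $d$. □

### 3.2 Proof of Theorem 3.1

Let $A\equiv N\pmod2$ be a large integer, suppose $N\ge40Ad$, and set $h_n=h(\pi An/N)$. In Steps 1–3 the implied constants do not depend on $A$.

*Step 1: sampling.* Let $f$ be a trigonometric polynomial of degree at most $40d$, and put $f_n=f(\pi An/N)$. If all frequencies of $f$ are even, summing geometric series gives
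$$\operatorname{Av}f_n=\mathcal Mf. \tag{5}$$
For arbitrary frequencies and $\phi\in C^1[0,1]$,
$$\big|\operatorname{Av}\phi(n/N)(f_n-\mathcal Mf)\big|\lesssim A^{-1}\|\phi\|_{C^1}(\mathcal M|f|^2)^{1/2}. \tag{6}$$
To see this, note that partial sums of $e^{i\pi A\lambda n/N}$ are bounded by $N/(A|\lambda|)$ when $0<|\lambda|\le40d$. Apply Abel summation to each frequency, and then Cauchy–Schwarz in $\lambda$.

*Step 2: the equations.* Put $p(t)=(1,t,\dots,t^{r-1})^T$. Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Write $p_n=p(n/N)$ and $\chi_n=\chi(n/N)$.

Let $X$ be the Euclidean space of pairs $Z=(M,B)$, where $M$ is a symmetric $d\times d$ matrix of trace zero and $B$ is a $d\times r$ matrix. For small $Z$ define
$$a_n=Mh_n+d^{-1/2}\chi_nBp_n,\qquad e_n=\frac{h_n+a_n}{\|h_n+a_n\|},$$
$$\Phi(Z)=\Big(\tfrac12\big(d\operatorname{Av}e_ne_n^T-I\big),\ \sqrt d\operatorname{Av}e_np_n^T\Big)\in X .$$
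Property 2 is the equation $\Phi(Z)=0$. By (5), the first component of $\Phi(0)$ vanishes. Applying (6) to $\langle\xi,h\rangle$ gives $\|\Phi(0)\|\lesssim_r1/A$.

For a vector sequence $f$, put $[f]^2=d\operatorname{Av}\|f_n\|^2$ and
$$Tf=\Big(\tfrac d2\operatorname{Av}(f_nh_n^T+h_nf_n^T),\ \sqrt d\operatorname{Av}f_np_n^T\Big).$$
Tightness of $(h_n)$ and Cauchy–Schwarz give
$$\max_n\|a_n\|+[a]\lesssim_r\|Z\|,\qquad\|Tf\|\lesssim_r[f],\qquad\|d\operatorname{Av}f_ng_n^T\|\le[f][g]. \tag{7}$$

Let $P_n=I-h_nh_n^T$, and write $f_n=e_n-h_n=P_na_n+\rho_n$. Then $\Phi(Z)=\Phi(0)+\mathcal LZ+Q(Z)$, where
$$\mathcal LZ=T(Pa),\qquad Q(Z)=T\rho+\big(\tfrac d2\operatorname{Av}f_nf_n^T,\,0\big).$$
The first two derivatives of $y\mapsto y/\|y\|$ are bounded on $\|y\|\ge1/2$ independently of $d$. So if $\|a_n\|,\|a_n'\|\le1/2$,
$$\|f_n-f'_n\|\lesssim\|a_n-a_n'\|,\qquad\|\rho_n-\rho_n'\|\lesssim(\|a_n\|+\|a_n'\|)\|a_n-a_n'\| .$$
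By (7), on a ball about $0$ whose radius depends only on $r$,
$$\|Q(Z)-Q(Z')\|\lesssim_r(\|Z\|+\|Z'\|)\,\|Z-Z'\|. \tag{8}$$

*Step 3: solving the equations.* The operator $\mathcal L$ maps $X$ to $X$, and
$$\langle\mathcal LZ,Z\rangle=d\operatorname{Av}\|P_nMh_n\|^2+\operatorname{Av}\chi_n\|P_nBp_n\|^2+\sqrt d\operatorname{Av}(1+\chi_n)\langle P_nMh_n,Bp_n\rangle .$$
By (4) and (5), the first term is at least $\eta\|M\|^2$.

Let $b_j$ be the columns of $B$. The function $\langle b_j,h\rangle\langle b_k,h\rangle$ has mean $\langle b_j,b_k\rangle/d$. By (6), the second term equals
$$(1-1/d)\operatorname{Av}\chi_n\|Bp_n\|^2+O_r(\|B\|^2/A).$$
The main term is $\gtrsim_r\|B\|^2$ for large $N$, because $\operatorname{Av}\chi_np_np_n^T$ converges to a positive definite matrix.

The function $\langle(I-hh^T)Mh,b_j\rangle$ has only odd frequencies and $L^2$ norm at most $\|M\|\|b_j\|/\sqrt d$. By (6), the third term is $O_r(\|M\|\|B\|/A)$.

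Hence $\langle\mathcal LZ,Z\rangle\gtrsim_r\|Z\|^2$ for large $A$, and $\mathcal L^{-1}$ has operator norm $O_r(1)$. By (8), there is $A_0=A_0(r)$ such that, for $A\ge A_0$, the map
$$Z\mapsto-\mathcal L^{-1}(\Phi(0)+Q(Z))$$
is a contraction of a closed ball of radius $O_r(1/A)$ into itself. Its fixed point solves $\Phi(Z)=0$. Fix $A\in\{A_0,A_0+1\}$ with the parity of $N$.

*Step 4: smoothness.* On $[0,1]$ let
$$y(t)=(I+M)h(\pi At)+d^{-1/2}\chi(t)Bp(t).$$
Since $h(t+\pi)=-h(t)$, the rule $y(t+1)=(-1)^Ny(t)$ extends $y$ smoothly to $\mathbb R$. Taking $A_0$ large, we have $\|y\|\ge1/2$. Put $E=y/\|y\|$ and $e_n=E(n/N)$ for all $n$. This gives property 1.

For $j\le r$ and unit $\xi$, Bernstein's inequality and Parseval's identity give
$$\|y^{(j)}(t)\|\lesssim_rd^j,\qquad\int_0^1\langle\xi,y^{(j)}\rangle^2\lesssim_rd^{2j-1}.$$
The first bound implies $|(1/\|y\|)^{(j)}|\lesssim_rd^j$. By Leibniz' rule, $\|E'\|\lesssim_rd$ and $\int_0^1\langle\xi,E^{(r)}\rangle^2\lesssim_rd^{2r-1}$. Finally,
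$$\Delta^re_n=N^{-r}\int_{[0,1]^r}E^{(r)}\Big(\frac{n-t_1-\dots-t_r}N\Big)\,dt .$$
Jensen's inequality and averaging in $n$ give (3). □

## 4 ΣΔ schemes of order $r$

### 4.1 States and integrality

A scheme of order $r$ chooses odd integers $q_n$ and updates a real sequence $v$ by
$$\Delta^rv_n=x_n-q_n,\qquad n\ge1. \tag{9}$$
Its *state* is $s_n=(v_n,\dots,v_{n-r+1})$.

The *standard*, or greedy, scheme chooses $q_n$ so that $|v_n|\le1$, with ties broken in any fixed way. If $|x_n|<1$ and $s_0\in[-1,1]^r$, then (9) gives $|q_n|\le2^r-1$. The scheme therefore uses $r$ bits.

For zero input, (9) has the *idle solution*
$$\iota_n=(-1)^n2^{-r},\qquad q_n^0=(-1)^{n+1}.$$
We call $s^*=(\iota_0,\dots,\iota_{1-r})$ the *idle state*. The idle solution has state $(-1)^ns^*$ at time $n$.

The solution of $\Delta^rw=y$ with zero initial state is
$$w_n=\sum_{k=1}^n\binom{n-k+r-1}{r-1}y_k,\qquad\text{so}\qquad|w_n|\le n^{r-1}\sum_{k=1}^n|y_k|. \tag{10}$$

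**Lemma 4.1** *Let $L\ge r$.*

1. *Given $s_0$ and the inputs, the states $s_L$ attainable with odd outputs form one coset of $2\mathbb Z^r$.*
2. *Two right-hand sides in (9) lead from the same $s_0$ to the same $s_L$ if and only if their first $r$ moments on $[1,L]$ agree.*
3. *If $s_0=s^*$ and the first $r$ moments of $x_1,\dots,x_L$ vanish, then $s_L\in(-1)^Ls^*+2\mathbb Z^r$.*

PROOF. The recursion has integer coefficients, and the choice of $q_n$ changes $v_n$ by an arbitrary even integer. This proves part 1.

For $L-r<n\le L$, the binomial coefficient in (10), viewed as a polynomial in $k$, vanishes for $n<k\le L$ and equals one at $k=n$. These $r$ polynomials are therefore a basis of the polynomials of degree less than $r$, and the sums in (10) may be extended to $k=L$. This proves part 2.

For part 3, apply part 2 with outputs $q^0$, and then part 1. □

### 4.2 Steering the state

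If $J$ consists of $\ell\ge24r^2$ consecutive integers and $\deg P<r$, then
$$P(t)^2\le\frac{32r^2}{\ell}\sum_{n\in J}P(n)^2\qquad\text{whenever }\operatorname{dist}(t,J)\le1. \tag{11}$$
Indeed, these $t$ form an interval of length $\ell+1$. By Markov's inequality for derivatives, $|P|$ is at least half its maximum on a subinterval of length $(\ell+1)/(4r^2)$. That subinterval contains at least $\ell/(8r^2)$ points of $J$.

**Lemma 4.2** *Let $L\ge24r^2$ and $s,s'\in[-V,V]^r$. There are real numbers $c_1,\dots,c_L$ with $|c_n|\le64r^32^rV/L$ such that $\Delta^rv=c$ leads from $s$ to $s'$.*

PROOF. Take a sequence with initial state $s$, final state $s'$ and zeros in between. Its $r$th difference $z$ has $\|z\|_1\le2r2^rV$. Let $c$ be the orthogonal projection of $z$ onto the polynomials of degree less than $r$ in $\mathbb R^L$. Then $c$ has the same first $r$ moments as $z$, so Lemma 4.1 applies. By (11),
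$$\|c\|_\infty^2\le32r^2L^{-1}\langle c,z\rangle\le32r^2L^{-1}\|c\|_\infty\|z\|_1 .\qquad\square$$

The next proof uses the Fourier method that Freiman and Litsyn applied to spectral-null codes [14].

**Theorem 4.3** *Let $0\le\alpha<1$, let $s,s'\in[-V,V]^r$, and let $L\ge C_\alpha(r^54^r+r^32^rV)$, where $C_\alpha$ is sufficiently large. Suppose $|x_n|\le\alpha$ for $1\le n\le L$. If some odd outputs lead from $s$ to $s'$ in $L$ steps, then so do some outputs in $\{-1,1\}$.*

PROOF. Let $\kappa=(1-\alpha)/2$, and put $y=x-c$ with $c$ from Lemma 4.2. Then $|y_n|\le1-\kappa$. We need a sign sequence with the same first $r$ moments as $y$, and we know that an odd sequence with those moments exists.

Let $b_n\in\{0,1\}$ be independent with means $\pi_n=(1+y_n)/2$. Their variances $\tau_n$ are at least $\kappa/4$. For $\theta\in\mathbb R^r$ put
$$P(n)=\sum_{j<r}\theta_j\binom{n-1}j,\qquad\varphi(\theta)=\prod_{n=1}^L\mathbb E\,e^{2\pi i(b_n-\pi_n)P(n)} .$$
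The numbers $\sum_n\pi_n\binom{n-1}j$ are integers. Hence $\varphi$ is $\mathbb Z^r$-periodic, and its integral over $\mathbb R^r/\mathbb Z^r$ is the probability that $2b-1$ has the required moments. Also,
$$|\varphi(\theta)|\le\exp\Big(-8\sum_n\tau_n\operatorname{dist}(P(n),\mathbb Z)^2\Big). \tag{12}$$
The set $\Omega=\{\theta:\max_{1\le n\le L}|P(n)|<2^{-r}\}$ injects into the torus.

Suppose first that $\theta\notin\Omega+\mathbb Z^r$. Call $n\in[1,L]$ *near* if $\operatorname{dist}(P(n),\mathbb Z)<2^{-r}$, and *far* otherwise. On a run of near points, the signed distances to $\mathbb Z$ have integer $r$th differences of modulus less than one. They therefore agree with a polynomial $\widetilde P$ of degree less than $r$. If the run has length at least $r$, then $P-\widetilde P$ is integer valued on $\mathbb Z$.

In particular, a far point exists. Each maximal run of length $\ell\ge24r^2$ adjoins a far point, where $|\widetilde P|\ge2^{-r}$. By (11), the run contributes at least $\ell4^{-r}/(32r^2)$ to $\sum\operatorname{dist}(P(n),\mathbb Z)^2$. If there are $k$ far points, they contribute at least $k4^{-r}$, and together with the shorter runs they occupy at most $49r^2k$ positions. So (12) gives
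$$|\varphi(\theta)|\le\exp\big(-\kappa L/(25r^24^r)\big). \tag{13}$$

To integrate over $\Omega$, let $W(\theta)=\sum\tau_nP(n)^2$ and $G=\int_{\mathbb R^r}e^{-2\pi^2W}$. If $W\le r$, then (11) gives
$$\max_n|P(n)|\le\big(128r^3/(\kappa L)\big)^{1/2}\le\varepsilon r^{-1}2^{-r},$$
where $\varepsilon$ is as small as we wish when $C_\alpha$ is large. Such $\theta$ lie in $\Omega$. Taylor expansion gives $\log\varphi=-2\pi^2W+O(W\max|P(n)|)$, so $\operatorname{Re}\varphi\ge\frac12e^{-2\pi^2W}$ there.

Elsewhere on $\Omega$ we have $|\varphi|\le e^{-8W}$. Since $W$ is a positive definite quadratic form,
$$\int_{W>r}e^{-8W}\le e^{-4r}\int e^{-4W}=e^{-4r}(\pi^2/2)^{r/2}G\le G/20 .$$
Thus $\operatorname{Re}\int_\Omega\varphi\ge G/4$. Integrating over the cube $|\theta_j|\le L^{-r}/r$ shows that $G\ge L^{-2r^2}$. For $L\ge C_\alpha r^54^r$, the bound (13) is smaller than $L^{-2r^2}/4$. The probability is therefore positive. □

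## 5 Invariant sets

A set of states is *invariant at amplitude $\alpha$* for a rule if the state remains in it under every input with $|x_n|\le\alpha$.

### 5.1 Second order schemes

For $r=2$ put $u_n=\Delta v_n$. Then (9) becomes
$$u_n=u_{n-1}+x_n-q_n,\qquad v_n=v_{n-1}+u_n .$$
The *linear rule* is $q_n=\operatorname{sign}(u_{n-1}+\gamma v_{n-1})$, with $\operatorname{sign}0=1$. The error analysis in [3] needs a bounded invariant set inside $(-2,2)\times\mathbb R$.

**Theorem 5.1** *If $0\le\alpha<1/3$ and $0<\gamma<(1-3\alpha)/16$, the linear rule has a bounded invariant set at amplitude $\alpha$ that contains the origin and lies in $(-2,2)\times\mathbb R$. If $1/3<\alpha<1$, no rule $q_n=F(u_{n-1},v_{n-1})\in\{-1,1\}$ has a nonempty bounded invariant set at amplitude $\alpha$ in that strip.*

PROOF. Let $\alpha<1/3$ and start at the origin. Put $\beta=\alpha+4\gamma<1/3$, $\mu=(1+\beta)/2$ and $z_k=u_k+\gamma v_k$. Assume inductively that $|u_k|<2$ for $k<n$. Then $|u_n|<4$, and for $k\le n$,
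$$z_k=z_{k-1}-\operatorname{sign}z_{k-1}+(x_k+\gamma u_k),\qquad|x_k+\gamma u_k|\le\beta .$$
It follows that $|z_k|\le1+\beta$. A term following one nonnegative term is at most $2\beta$. A term following two is at most $3\beta-1<0$.

Cut any interval of indices after each negative term. The completed pieces have length $1$, $2$ or $3$, with sums at most $0$, $2\mu$ or $6\beta\le3\mu$, respectively. The remaining piece has sum at most $2$. So a sum of $\ell$ consecutive terms is at most $\mu\ell+2$. The same argument with signs reversed bounds it below by $-\mu\ell-2$.

Since $(1+\gamma)v_k=v_{k-1}+z_k$,
$$\gamma v_n=\sum_{j=0}^{n-1}\gamma(1+\gamma)^{-j-1}z_{n-j}.$$
The weights decrease and have sum at most one, so Abel summation gives $|\gamma v_n|\le\mu+2\gamma$. Hence
$$|u_n|\le3\mu+2\gamma=\tfrac32(1+\alpha)+8\gamma<2 .$$
This completes the induction. The set of reachable states is the required invariant set.

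Now let $\alpha>1/3$, and suppose a set as in the second assertion exists. Invariance forces $F=1$ when $u\ge1-\alpha$, and $F=-1$ when $u\le\alpha-1$. The class of $u_n$ modulo $2$ does not depend on the outputs, so suitable inputs bring $u$ to $\alpha-1$ or $\alpha+1$.

From either value, the input $\alpha$ leads to $u=2\alpha\ge1-\alpha$. The input $-\alpha$ then leads to $u=\alpha-1$. Each repetition of these two inputs increases $v$ by $3\alpha-1>0$, which contradicts boundedness. □

### 5.2 Schemes of higher order

**Definition 5.2** *A* closing set *is a bounded invariant set that contains $s^*$ and contains no point congruent to $s^*$ or $-s^*$ modulo $2\mathbb Z^r$, other than $\pm s^*$. Let $\alpha_r$ be the supremum of the amplitudes at which some one-bit rule of order $r$ has a closing set.*

The cube $[-1,1]^r$ is a closing set for the standard scheme, which has $2^r$ levels. Stability alone needs only two levels [1]. The next theorem shows that an argument by integrality needs almost $2^r$, whichever state it aims at. Evaluation at $-1$ is a familiar source of divisibility obstructions for polynomials with a multiple zero at $1$; see [15].

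**Theorem 5.3** *Let $0<\alpha\le1$ and fix an initial state. Suppose each $q_n$ is a function of $x_1,\dots,x_n$ with values in a fixed set of $K$ consecutive odd integers. If some coset of $2\mathbb Z^r$ contains at most one of the states reachable with inputs bounded by $\alpha$, then*
$$K-1\ge\frac{\alpha^{1/r}\,2^r}{10r}.$$

PROOF. Put $\ell=\lceil2(2/\alpha)^{1/r}\rceil\le5\alpha^{-1/r}$ and
$$b(z)=\frac{1+z+\dots+z^{\ell-1}}{\ell},\qquad Y(z)=2(1-z)^{r-1}b(z)^r .$$
Since $Y=2\ell^{1-r}(1-z^\ell)^{r-1}b$, its $r\ell$ coefficients have modulus at most $(2/\ell)^r\le\alpha/2$. Their $r$-fold partial sums are the coefficients of $2b(z)^r/(1-z)$. These equal $2$ at the last $r$ indices, $r\ell-r,\dots,r\ell-1$.

By Lemmas 4.1 and 4.2, for large $T$ there is an input of length $T$, bounded by $\alpha/2$, whose final state lies in the given coset. Form a second input by adding the coefficients of $Y$ to its last $r\ell$ terms. This input is bounded by $\alpha$, and its final state lies in the same coset. The two final states are therefore equal.

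The two outputs agree before the last $r\ell$ steps. Let $2D(z)$ be the generating polynomial of their difference on those steps. Its half $D$ has integer coefficients of modulus at most $K-1$. By Lemma 4.1, $(1-z)^r$ divides $Y-2D$. Hence
$$D=(1-z)^{r-1}H,\qquad H\in\mathbb Z[z],\qquad H(1)=1 .$$
Thus $H(-1)$ is odd, and $2^{r-1}\le|D(-1)|\le(K-1)r\ell$. □

Taking $K=2$ proves the upper bound in (2). The lower bound is the following theorem.

**Theorem 5.4** *There is an absolute constant $C$ such that, for each $r$, some time-invariant rule $q_n=F(s_{n-1})\in\{-1,1\}$ has a closing set at amplitude $(Cr^54^r)^{-r}$.*

PROOF. Choose $L=O(r^54^r)$ so that Theorem 4.3 applies with zero input and $V=2$. Put $\alpha=L^{-r}/8$. By (10), inputs bounded by $\alpha$ move a trajectory by at most $1/8$ during $L$ steps with prescribed outputs.

We first define a strategy on consecutive blocks of length $L$, starting from $s^*$. At the start of each block, choose all its outputs from the current state as follows.

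- If an alternating word would keep $|v|\le3/4$ throughout the block under zero input, use that word. At most one of the two alternating words qualifies, since their first values of $v$ differ by $2$.
- Otherwise, use Theorem 4.3 to choose a word that would end in $[-1,1]^r$ under zero input.

By induction, every block starts in $[-9/8,9/8]^r$. So the set $S$ of all reachable states is bounded.

Suppose $s_n$ is congruent to $s^*$ or $-s^*$, with $n$ in the block $(t,t+L]$. Choose $\iota'=\pm\iota$ whose state at time $n$ is congruent to $s_n$, and let $q'=\pm q^0$ be its output. Define $\rho$ by $\rho_m=0$ for $m>n-r$ and $\Delta^r\rho_m=x_m$ for $t<m\le n$. Applying (10) backwards gives $|\rho_m|\le1/8$ for $m>t-r$.

Running the recursion backwards also shows that $v_m-\iota'_m-\rho_m$ is an even integer for $t-r<m\le n$. For $t-r<m\le t$ its modulus is at most $9/8+1/2+1/8<2$, so it vanishes. Thus $s_t$ is the state of $\iota'+\rho$.

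From this state, under zero input, the word $q'$ would keep $v$ within $1/8$ of $\iota'+\rho$ throughout the block, and hence in $[-3/4,3/4]$. The strategy therefore chose $q'$. Consequently $v=\iota'+\rho$ up to time $n$, and $s_n=\pm s^*$.

Finally, for each $s\in S$ select an input history that reaches $s$. Let $F(s)$ be the strategy's next output after that history. This output does not depend on the next input, so $S$ is invariant for $F$. □

## 6 Approximation error

### 6.1 Upper bounds

**Theorem 6.1** *Use a frame from Theorem 3.1. If a solution of (9) satisfies $s_N=(-1)^Ns_0$, then*
$$\|x-\widetilde x\|\lesssim_r\max_{1\le n\le N}|v_n|\ \sqrt d\,(d/N)^r .$$

PROOF. Extend $v$ by $v_{n+N}=(-1)^Nv_n$. The hypothesis makes this consistent with the initial state. Each product $v_{n+j}e_{n+k}$ is then $N$-periodic in $n$, so summation by parts has no boundary terms:
$$x-\widetilde x=d\operatorname{Av}(\Delta^rv_n)e_n=(-1)^rd\operatorname{Av}v_n\Delta^re_{n+r}.$$
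Take the inner product with a unit vector, and apply Cauchy–Schwarz and (3). □

**Corollary 6.2** *Let $d\ge2$ and $N\ge C_rd$. Use the frame of Theorem 3.1 and the initial state $s^*$. Then*
$$\|x-\widetilde x\|\lesssim_r\sqrt d\,(d/N)^r$$
*holds for the standard $r$-bit scheme when $\|x\|<1$, and for the one-bit rule of Theorem 5.4 when $\|x\|\le(Cr^54^r)^{-r}$.*

PROOF. The first $r$ moments of the frame coefficients vanish. By Lemma 4.1, $s_N$ is congruent to $(-1)^Ns^*$. Both schemes have closing sets, so $s_N=(-1)^Ns^*$, and Theorem 6.1 applies. □

For the linear rule we use the following case of [3, Theorems 5.4 and 5.5]. Let $B(u)=2+u/2-u^2/(2\delta)$, where $\delta=4/5$ for $u\ge0$ and $\delta=6/5$ for $u<0$. For $\gamma=1/2$, the bounded set
$$R=\{(u,v):-B(-u)\le v\le B(u)\}\subset(-2,2)\times\mathbb R$$
is invariant at amplitude $1/5$.

This is the parameter choice $(\alpha,\gamma,C)=(1/5,1/2,2)$ in [3]. To three decimals, condition (19) there reads $-0.760\le-0.715$. Condition (20) reads $-1.515\ge-2.038$ and $-1.915\ge-2.095$. Condition (21) repeats (19), and (22) follows from (20) by symmetry.

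**Theorem 6.3** *Let $d\ge2$ and $N\ge C_2d$, and use the frame of Theorem 3.1 with $r=2$. Run the one-bit linear rule with $\gamma=1/2$ and $v_0=0$. Take $u_0=0$ for even $N$ and $u_0=1/2$ for odd $N$. Then $\|x-\widetilde x\|\lesssim d^{5/2}/N^2$ whenever $\|x\|\le1/5$.*

PROOF. Both initial states lie in $R$. For even $N$, the number $u_N$ is an even integer, so it is zero, as in [3].

For odd $N$, the two vanishing moments give, modulo $2$,
$$u_N\equiv-\tfrac12,\qquad v_N\equiv\tfrac N2-\tfrac{N(N+1)}2=-\tfrac{N^2}2\equiv-\tfrac12 .$$
The section of $R$ at $u=3/2$ is $[-5/16,43/32]$, which misses $-1/2+2\mathbb Z$. Hence $u_N=-1/2$.

In both cases $u_Ne_{N+1}=u_0e_1$. Two summations by parts give
$$x-\widetilde x=\frac dN\Big(\sum_{n=1}^Nv_n\Delta^2e_{n+2}-v_N\Delta e_{N+2}\Big).$$
The sequence $v$ is bounded by an absolute constant, so property 3 of Theorem 3.1 finishes the proof. □

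### 6.2 A matching lower bound

Lower bounds of this kind rest on the familiar fact that small signals can share one output. The work lies in finding the correct dependence on $d$. We use the Gaussian correlation inequality [16]: a centered Gaussian measure $\Gamma$ satisfies $\Gamma(K_1\cap K_2)\ge\Gamma(K_1)\Gamma(K_2)$ for closed convex sets $K_1,K_2$ symmetric about the origin.

**Theorem 6.4** *Let $N\ge d$, and let $e_1,\dots,e_N\in\mathbb R^d$ have norm at most one. Let $q(x)$ be the output of the standard scheme of order $r$, started at $s^*$, on the inputs $\langle x,e_n\rangle$. Every map $D$ from output sequences to $\mathbb R^d$ satisfies*
$$\sup_{\|x\|<1}\|x-D(q(x))\|\gtrsim_r\min\{1,\sqrt d\,(d/N)^r\}.$$

PROOF. Divide $\{1,\dots,N\}$ into $m=\lceil d/(2r)\rceil$ consecutive blocks $J_1,\dots,J_m$ of length at most $\ell=\lceil N/m\rceil\le3rN/d$. Let $H$ be the space of $\xi\in\mathbb R^d$ such that the first $r$ moments of $\langle\xi,e_n\rangle$ vanish on each of $J_1,\dots,J_{m-1}$. Then $k=\dim H>d/2$, and so $k\ge m$.

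Let $\Gamma$ be standard Gaussian measure on $H$. By Markov's inequality, each set
$$K_j=\Big\{\xi\in H:\sum_{n\in J_j}|\langle\xi,e_n\rangle|\le2\ell\Big\}$$
has measure at least $1/2$. Their intersection therefore has measure at least $2^{-k}$. A volume estimate shows that the ball of radius $\sqrt k/4$ has measure at most $(\sqrt e/4)^k<2^{-k}$. So the intersection contains some $\xi$ with $\|\xi\|\ge\sqrt{d/32}$.

Define $w$ by (10) with $y_n=\langle\xi,e_n\rangle$. Blocks preceding the one that contains $n$ contribute nothing to $w_n$, because their moments vanish. Hence $|w_n|\le2\ell^r$ for all $n\le N$.

If $|t|<1/(4\ell^r)$, then $\iota+tw$ stays in $(-1,1)$. It solves (9) for the signal $t\xi$ with output $q^0$, so it is the trajectory of the standard scheme. All these signals have the same output. They fill a segment centered at the origin, of length $\gtrsim_r\sqrt d\,(d/N)^r$, and the theorem follows. □

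## 7 A terminated one-bit scheme

Theorem 5.3 applies to causal schemes whose state is determined whenever it enters a given coset. A scheme that knows $N$ needs this only once, at the end, and can then accept much larger signals.

Fix $0<\alpha<\alpha'<1$. Take any one-bit scheme of order $r$ which, from the zero state, keeps $|v_n|\le V$ for all inputs bounded by $\alpha'$. Such schemes exist for every $r$ and every $\alpha'<1$ [1]. We may assume $V\ge1$.

Choose $L$ large enough for Theorem 4.3 with these $\alpha$ and $V$, and so that $64r^32^r/L\le\alpha'-\alpha$. By Lemma 4.2, choose $c_1,\dots,c_L$ leading from $s^*$ to $0$, with $|c_n|\le\alpha'-\alpha$. Put $c_n=0$ for $n>L$. The *terminated scheme* has two steps.

1. Run the given scheme from the zero state on $x_n-c_n$ to obtain $q_1,\dots,q_{N-L}$.
2. Choose $q_{N-L+1},\dots,q_N\in\{-1,1\}$ so that the first $r$ moments of $q-q^0$ vanish.

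The length $L$ and the offsets $c_n$ do not depend on $x$, $d$, $N$ or the frame. The second step uses only the bits already produced.

**Theorem 7.1** *Let $d\ge2$ and $N\ge\max\{C_rd,2L\}$, and use the frame of Theorem 3.1. For every $\|x\|\le\alpha$, step 2 can be carried out, and every choice in that step gives*
$$\|x-\widetilde x\|\le C\sqrt d\,(d/N)^r,$$
*where $C$ depends only on $r$, $V$ and $L$.*

PROOF. Let $v'$ solve $\Delta^rv'=c$ from $s^*$. Its state is zero from time $L$ on. Add $v'$ to the trajectory of the given scheme. The sum solves (9) from $s^*$ up to time $N-L$, and its state at that time lies in $[-V,V]^r$.

By Lemma 4.1, some odd outputs lead from this state to $(-1)^Ns^*$ in the remaining $L$ steps. By Theorem 4.3, some outputs in $\{-1,1\}$ do too. Since the first $r$ moments of the inputs vanish, Lemma 4.1 shows that reaching $(-1)^Ns^*$ is equivalent to the condition in step 2.

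On the first and last $L$ steps, (9) and $|x_n-q_n|\le2$ bound $v$ in terms of $r$, $V$ and $L$. In between, $|v_n|\le V$. Theorem 6.1 now gives the estimate. □
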